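\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\allowdisplaybreaks[1]

\begin{document}

\title{Invariant approximations of the infinite time reachable set
of strictly stable linear control systems with optimal dependence
on the stability margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider strictly stable discrete-time linear control systems in $\R^d$
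with compact convex input set.
We show that the infinite time reachable set has an exactly invariant outer
approximation with relative error $\eps$ that is defined by $d$ convex
polynomial inequalities whose degree depends on $d$ and $\eps$, but not on
the system. Fewer than $d$ such inequalities do not suffice.
For spectral radius $\rho$, we also obtain an invariant polytope of the same
accuracy, which is described by $(d/\eps)^{O(d)}\log\frac{2}{1-\rho}$ linear
inequalities with auxiliary variables.
This dependence on $\rho$ is optimal for $d\ge 2$.
For fixed $d$, rational data and an input polytope given by its vertices,
both sets can be computed in time polynomial in the input length
and $1/\eps$.
\end{abstract}

\section{Introduction}

The infinite time reachable set of a strictly stable linear control system
is its smallest nonempty compact invariant set, see \cite{Kolmanovsky}.
In general it has no finite description.
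Applications such as tube model predictive control need an outer
approximation that is itself invariant, and several constructions are known,
see the survey \cite{Houska}.
In \cite{Rakovic}, a finite time reachable set is dilated until it becomes
invariant.
Trodden \cite{Trodden} and Ernst, Gr\"une and Rieger \cite{EGR} compute the
smallest invariant polytope with prescribed facet normals from a single
linear program.
Invariant zonotopes are computed in \cite{Raghuraman}, and invariant
ellipsoids in \cite{Abedor}.

\medskip

All these constructions deteriorate when the spectral radius $\rho$
approaches one, as it does for lightly damped or rapidly sampled systems.
The number of Minkowski summands in \cite{Rakovic} is at least of order
$1/(1-\rho)$.
The analysis in \cite{EGR} avoids forward iteration, but it requires a mesh
of normals whose width is at most of order $1-\rho$.
By a classical result of Dmitriev and Dynkin \cite{Dmitriev}, some planar
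systems have no invariant polygon with fewer than $(1-\rho)^{-1/2}$ edges,
a number that can be exponential in the bit length of the system.
In contrast, the cost of approximating a convex body without regard to
invariance is bounded in terms of the dimension and the accuracy.
This raises the question whether the dependence on $\rho$ is the price
of invariance or only of the chosen representation.

\medskip

In the present paper, we show that it is the price of the representation.
For every strictly stable system in $\R^d$ with compact convex input set,
we construct an invariant approximation with relative error
$\eps\in(0,\frac12]$ from $d$ convex polynomial inequalities of degree
$O(d^2\eps^{-1}\log(d/\eps))$, see Theorem \ref{thm:poly}.
No property of the system enters this bound, and no such bound holds for
$d-1$ convex polynomials, see Theorem \ref{thm:fewer}.
If only linear inequalities are admitted, but auxiliary variables are
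allowed, then for fixed $d\ge2$ and $\eps$, the worst-case number of
inequalities is of exact order $\log\frac{2}{1-\rho}$, see Theorem
\ref{thm:lp} and Proposition \ref{prop:polygon}.
In fixed dimension and for rational data with an input polytope given by its
vertices, both approximations can be computed in time polynomial in the
input length and $1/\eps$, see Theorem \ref{thm:alg}.
To our knowledge, this is the first polynomial time approximation scheme
with invariant output for this problem, even in the plane.

\medskip

Some of our tools are well known.
Norms are approximated by polynomials in \cite{Barvinok}, and integrals of
powers of linear forms over a convex body define the centroid bodies
of \cite{Lutwak}.
In \cite{Blanchini}, a polyhedral Lyapunov function is replaced by a sum of
even powers, with an exponent that depends on the stability margin.
For switched systems, the degree of a polynomial Lyapunov function cannot be
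bounded in terms of the dimension, see \cite{Ahmadi}.
Auxiliary variables are used to represent controlled invariant sets in
\cite{Anevlavis}, and our passage from quadratic to linear inequalities is
the folding construction of \cite{BenTal}, in the form given for the
parabola in \cite{Yarotsky}.

\medskip

The new step is a way of smoothing an invariant set that does not consume
any stability margin.
We sort the modes of the system from slow to fast.
On each time scale, we average powers of supporting affine functions along
the trajectories of the adjoint system.
At the beginning of a time scale, the adjoint system almost preserves volume,
so the average controls the maximum.
At its end, the normals have almost reached the subspace of the slower modes,
where the previous average takes over.
The result is a cascade of $d$ dissipation inequalities.
They are linear in the unknown polynomials, so, as in \cite{EGR}, the
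invariant set is found by linear programming.

\section{Setting and Notation} \label{sec:setting}

We fix a matrix $C\in\R^{d\times d}$ with spectral radius $\rho<1$,
a nonempty compact convex set $V\subset\R^d$ and a number
$\eps\in(0,\frac12]$, and we consider the system
\begin{equation} \label{sys}
x_{k+1}=Cx_k+v_k,\quad v_k\in V.
\end{equation}
A set $Z\subset\R^d$ is called \emph{invariant} if $CZ+V\subset Z$.
The reachable sets $X_n:=\sum_{k=0}^{n-1}C^kV$ converge to the infinite
time reachable set $X^*$.
This set is compact, convex and invariant, and it is contained in every
nonempty compact invariant set, see \cite{Kolmanovsky} or Section 4
of \cite{EGR}.

We call $Z$ an \emph{$\eps$-approximation} of a compact convex set $X$ if
\[X\subset Z\subset X+\eps(X-X).\]
This notion does not depend on the coordinates, and it implies that the
Hausdorff distance between $X$ and $Z$ is at most $\eps$ times the diameter
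of $X$ in every norm.
A \emph{lifted description of size $r$} of a polyhedron $Z$ is a
representation
\[Z=\{x:\exists\,y\ \text{with}\ Ax+By\le b\},\quad b\in\R^r.\]
We write $\sigma_X(c):=\max_{x\in X}c^Tx$ for the support function,
$\|\cdot\|$ for the Euclidean norm and $\|X\|:=\max_{x\in X}\|x\|$.
All constants hidden in $O(\cdot)$ are absolute.

\medskip

Our existence results do not use the minimality of $X^*$, so we fix an
arbitrary nonempty compact convex invariant set $X$.
The main example is $X=X^*$.
In the proofs, we work with the following assumption.

\begin{assumption} \label{ass:int}
The set $X$ has nonempty interior.
\end{assumption}

Theorems \ref{thm:poly}, \ref{thm:lp} and \ref{thm:alg} hold without it.
Indeed, the affine hull of $X$ is invariant.
If its dimension is less than $d$, we restrict system \eqref{sys} to it,
which does not increase the spectral radius, and we describe the affine hull
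by one convex quadratic inequality or by at most $2d$ linear inequalities.

We set $\Delta:=X-X$ and $S:=C^T$.
By Assumption \ref{ass:int}, the width $\|c\|_X:=\sigma_\Delta(c)$ is a norm.
We denote its closed unit ball by $K$, and we define affine functions
\[\alpha_c:\R^d\to\R,\quad
\alpha_c(x):=1+\tfrac12\big(c^Tx-\sigma_X(c)\big),\quad c\in\R^d.\]
Finally, we let $p$ be the smallest power of two with
\begin{equation} \label{def:p}
(1+\eps/8)^p\ge\Lambda^{d+1},\quad\text{where}\quad
\Lambda:=2^{11}d\,p^{2d+1}.
\end{equation}
Taking logarithms shows that $16\le p=O(d^2\eps^{-1}\log(d/\eps))$.
The polynomials of degree at most $p$ on $\R^d$ form a space of dimension
\[M:=\tbinom{p+d}{d}\le(d/\eps)^{O(d)}.\]

\section{Preliminaries and auxiliary results}

The functions $\alpha_c$ translate the dynamics of the states into the
adjoint dynamics $c\mapsto Sc$ of the normals.

\begin{lemma} \label{lem:alpha}
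We have $SK\subset K$, and for every $x\in X+\Delta$, the following
statements hold.
\begin{itemize}
\item[a)] The map $c\mapsto\alpha_c(x)$ is concave and $1$-Lipschitz
w.r.t.\ $\|\cdot\|_X$.
It maps $K$ into $[0,\frac32]$, and into $[0,1]$ if $x\in X$.
\item[b)] We have $0\le\alpha_c(Cx+v)\le\alpha_{Sc}(x)$ for all $c\in K$
and $v\in V$.
\item[c)] If $t>0$ and $x\notin\interior(X+t\Delta)$, then
$\max_{c\in K}\alpha_c(x)\ge1+t/2$.
\end{itemize}
\end{lemma}

\begin{proof}
For any $v\in V$, we have $C\Delta=(CX+v)-(CX+v)\subset\Delta$.
Hence $SK\subset K$, and the set $X+\Delta$ is invariant.

a) The function $e(c):=c^Tx-\sigma_X(c)$ is concave and positively
homogeneous.
It satisfies $-2\|c\|_X\le e(c)\le\|c\|_X$, and $e(c)\le0$ if $x\in X$.
The Lipschitz estimate follows from
$e(c)-e(c')\ge e(c-c')\ge-2\|c-c'\|_X$.

b) The first inequality is part a) at the point $Cx+v\in X+\Delta$.
The second is equivalent with $\sigma_X(Sc)+c^Tv\le\sigma_X(c)$, which holds
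because $CX+v\subset X$.

c) Separation yields a vector $c$ with $\|c\|_X=1$ and
$c^Tx\ge\sigma_X(c)+t$.
\end{proof}

Let $\rho=\rho_1\ge\ldots\ge\rho_d$ be the moduli of the eigenvalues of $S$.
We choose a real Schur form of $S$ in which the eigenvalues appear in this
order.
Let $E_j$ be the span of the first $j$ Schur vectors, or of the first $j+1$
if $j$ is the first index of a $2\times2$ block.
Then
\[\{0\}=:E_0\subset E_1\subset\ldots\subset E_d=\R^d,\quad
SE_j\subset E_j,\quad\dim(E_j/E_{j-1})\le2.\]
The eigenvalues of $S$ on $E_j$ have modulus at least $\rho_j$, and those of
the induced map on $E_j/E_{j-1}$ have modulus $\rho_j$.
We set $K_j:=K\cap E_j$, and we fix even integers $\tau_j$ and rates
$\delta_j$ with
\begin{equation} \label{def:tau}
p\le(1-\rho_j)\tau_j\le4p,\quad\delta_j:=\frac1{2\tau_j},\quad j=1,\ldots,d.
\end{equation}

After $\tau_j$ steps, the normals in $K_j$ are close to $K_{j-1}$.

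\begin{lemma} \label{lem:handover}
For every $j\in\{1,\ldots,d\}$ and $c\in K_j$, there exists $c'\in K_{j-1}$
with $\|S^{\tau_j}c-c'\|_X\le\frac1{2p}$.
\end{lemma}

\begin{proof}
Let $Q$ be the map induced by $S^{\tau_j/2}$ on $E_j/E_{j-1}$.
In the quotient norm of $\|\cdot\|_X$, it has norm at most one, and its
eigenvalues have modulus $r:=\rho_j^{\tau_j/2}\le e^{-p/2}$.
If the quotient is two-dimensional, then $Q^2=\tr(Q)Q-\det(Q)I$ has norm at
most $2r+r^2\le3r$, and in lower dimension, this bound is trivial.
Since $p\ge16$, we have $3r\le\eta:=\frac1{4p}$.
Hence there is $c''\in E_{j-1}$ with $\|S^{\tau_j}c-c''\|_X\le\eta$.
As $\|c''\|_X\le1+\eta$, the vector $c':=c''/(1+\eta)$ has the desired
properties.
\end{proof}

The next lemma is the folding construction from \cite{BenTal} and
\cite{Yarotsky}.

\begin{lemma} \label{lem:fold}
Let $q:=\log_2p$ and $n\ge1$.
There exists a polyhedron $H\subset\R^2$ with an explicit rational lifted
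description of size $O(qn)$ such that
\[\{(s,t):|s|\le\tfrac12,\ t\ge s^p+q4^{-n}\}\subset H
\subset\{(s,t):t\ge s^p\}.\]
\end{lemma}

\begin{proof}
Let $H_1$ consist of all $(s,t)$ for which there are $y_1,\ldots,y_{n+1}$ with
\begin{align*}
&y_1\ge|s|,\quad y_{i+1}\ge|2y_i-1|\quad(i=1,\ldots,n),\quad y_{n+1}\le1,\\
&t\ge\textstyle\sum_{i=1}^n4^{1-i}(y_i-\frac14)+4^{-n}.
\end{align*}
The identity $y^2=y-\frac14+\frac14(2y-1)^2$ gives
\[s^2\le\textstyle\sum_{i=1}^n4^{1-i}(y_i-\frac14)+4^{-n}y_{n+1}^2\le t.\]
If $|s|\le1$, the choice $y_1=|s|$, $y_{i+1}=|2y_i-1|$ stays in $[0,1]$ and
turns the first inequality into an equality.
So $(s,t)\in H_1$ whenever $|s|\le1$ and $t\ge s^2+4^{-n}$.

Let $H$ consist of all $(t_0,t_q)$ for which there are $t_1,\ldots,t_{q-1}$
with $(t_{i-1},t_i)\in H_1$ for $i=1,\ldots,q$.
The second inclusion is clear.
For the first, let $t_0=s$ and $t_i:=t_{i-1}^2+4^{-n}$.
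These numbers stay in $[-\frac12,\frac12]$, where squaring is $1$-Lipschitz,
so $t_q\le s^p+q4^{-n}$.
Increasing $t_q$ preserves all constraints.
\end{proof}

Sets defined by convex polynomials of bounded degree have limits of the
same type.

\begin{lemma} \label{lem:limit}
Let $Z_n=\{x:g_{n,1}(x)\le0,\ldots,g_{n,r}(x)\le0\}$, where the $g_{n,i}$
are convex polynomials of degree at most $m$, and let $X\subset Z_n$ for
all $n\in\N$.
After passing to a subsequence, there are convex polynomials
$g_1,\ldots,g_r$ of degree at most $m$, negative on $\interior(X)$, such that
$Z:=\{x:g_1(x)\le0,\ldots,g_r(x)\le0\}$ has the following properties.
\begin{itemize}
\item[a)] If $z_n\in Z_n$ for all large $n$ and $z_n\to z$, then $z\in Z$.
\item[b)] The points that lie in $Z_n$ for all large $n$ are dense in $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
We replace zero polynomials by $-1$, scale all coefficient vectors to length
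one and pass to a subsequence with $g_{n,i}\to g_i$.
This gives a).
Each $g_i$ is convex, nonzero and nonpositive on $X$.
If it vanished at an interior point of $X$, it would vanish on $X$ by
convexity, and hence everywhere.
So $g_i<0$ on $\interior(X)$.
By convexity, the points at which all $g_i$ are negative are dense in $Z$,
which gives b).
\end{proof}

\section{Averages along the adjoint dynamics}

For $j=1,\ldots,d$, let $\nu_j$ be the uniform probability measure on the
convex body $K_j\subset E_j$.
We define
\begin{align*}
&m_j(x):=\max_{c\in K_j}\alpha_c(x)^p,\qquad
f_{j,k}(x):=\int_{K_j}\alpha_{S^kc}(x)^p\,d\nu_j(c),\\
&f_j(x):=\frac1{2\tau_j^2}\sum_{k=0}^{\tau_j-1}(\tau_j+k)f_{j,k}(x),
\end{align*}
and we set $m_0:=f_0:=1$.
Since $\alpha_0=1$, we have $m_j\ge1$.
The weights in the sum defining $f_j$ are at least $\delta_j$ each, and they
add up to at most one.

The following proposition is the core of the paper.
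The point of part b) is that the constant does not depend on $\tau_j$.

\begin{proposition} \label{prop:core}
For all $x\in X+\Delta$, $v\in V$ and $j\in\{1,\ldots,d\}$, we have
\begin{itemize}
\item[a)] $f_j(Cx+v)\le(1-\delta_j)f_j(x)+4\delta_jm_{j-1}(x)$,
\item[b)] $m_j(x)\le\frac{\Lambda}{16}f_j(x)$.
\end{itemize}
\end{proposition}

\begin{proof}
a) Lemma \ref{lem:alpha} b) yields $f_{j,k}(Cx+v)\le f_{j,k+1}(x)$.
Since $\tau_j+k-1\le(1-\delta_j)(\tau_j+k)$ for $k\le\tau_j$, we obtain
\[f_j(Cx+v)\le\frac1{2\tau_j^2}\sum_{k=1}^{\tau_j}(\tau_j+k-1)f_{j,k}(x)
\le(1-\delta_j)f_j(x)+2\delta_jf_{j,\tau_j}(x).\]
By Lemma \ref{lem:handover} and Lemma \ref{lem:alpha} a), every $c\in K_j$
satisfies
\[0\le\alpha_{S^{\tau_j}c}(x)\le m_{j-1}(x)^{1/p}+\tfrac1{2p}
\le(1+\tfrac1{2p})m_{j-1}(x)^{1/p}.\]
Hence $f_{j,\tau_j}(x)\le2m_{j-1}(x)$, which proves the statement.

b) Let $c^*\in K_j$ attain the maximum $m_j(x)$, and let
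\[U:=(1-\tfrac1p)c^*+\tfrac1pK_j\subset K_j.\]
Then $\nu_j(U)\ge p^{-d}$.
As $c\mapsto\alpha_c(x)$ is concave and nonnegative on $K_j$, we have
\begin{equation} \label{cap}
\alpha_c(x)^p\ge(1-\tfrac1p)^pm_j(x)\ge\tfrac14m_j(x)\quad\forall\,c\in U.
\end{equation}
Consider an integer $k$ with
\begin{equation} \label{early}
0\le k\le\frac{p^{-d}}{2d(1-\rho_j)}.
\end{equation}
The set $S^kK_j$ is contained in $K_j$, and it has measure
\[\omega:=|\det(S^k|_{E_j})|\ge\rho_j^{dk}\ge1-dk(1-\rho_j)
\ge1-\tfrac12p^{-d}.\]
In particular, the map $S^k$ is invertible on $E_j$, and
\[\nu_j(\{c\in K_j:S^kc\in U\})=\omega^{-1}\nu_j(U\cap S^kK_j)
\ge\nu_j(U)-(1-\omega)\ge\tfrac12p^{-d}.\]
With \eqref{cap}, we find $f_{j,k}(x)\ge\frac18p^{-d}m_j(x)$.
By \eqref{def:tau}, at least $\tau_j/(8dp^{d+1})$ integers satisfy
\eqref{early}, and all of them are smaller than $\tau_j$.
We conclude that
\[f_j(x)\ge\frac1{2\tau_j}\cdot\frac{\tau_j}{8dp^{d+1}}\cdot
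\frac{m_j(x)}{8p^d}=\frac{16}{\Lambda}m_j(x).\qedhere\]
\end{proof}

\section{Approximation by polynomial inequalities}

Let $X^0\subset X$ be nonempty, and let $\Omega$ be a compact convex set with
\begin{equation} \label{omega}
X+\tfrac\eps4\Delta\subset\Omega\subset X+\eps\Delta.
\end{equation}
Let $\mc A$ be the set of all affine functions $\alpha$ with
$0\le\alpha\le2$ on $\Omega$, and let
\[\Psi:=\conv\{\alpha^p:\alpha\in\mc A\}.\]
This is a compact convex set of convex polynomials, and it contains zero.
For $s\in\R$, we consider the following linear constraints on a tuple
$(\psi_1,\ldots,\psi_d)\in\Psi^d$, where $\psi_0:=1$ and $j=1,\ldots,d$:
\begin{equation}\left.\begin{aligned}
\psi_j(Cx+v)&\le(1-\delta_j)\psi_j(x)+\tfrac{\delta_j}4(\psi_{j-1}(x)+s)
&&\forall\,x\in\Omega,\ v\in V,\\
\psi_d(x)&\ge3-s&&\forall\,x\in\partial\Omega,\\
\psi_j(x)&\le\tfrac14(1+s)&&\forall\,x\in X^0.
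\end{aligned}\right\}\label{cascade}\end{equation}
We show that this system is feasible for $s=0$, and that $s=1$ is good
enough to produce invariant sets.
The gap will absorb the numerical errors in Section \ref{sec:alg}.

\begin{proposition} \label{prop:feasible}
The polynomials $\psi_j:=\Lambda^{-j}f_j$ belong to $\Psi$ and satisfy
\eqref{cascade} with $s=0$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:alpha} a), we have $\alpha_c\in\mc A$ for all $c\in K$.
Each $\psi_j$ is an integral of the polynomials $\alpha_c^p$ against a
measure on $K$ of mass at most $\Lambda^{-j}$.
Hence $\psi_j\in\Psi$, and $\psi_j\le\Lambda^{-j}\le\frac14$ on $X$.

The inequality in Proposition \ref{prop:core} b) also holds for $j=0$, so
we have $4\Lambda^{-j}m_{j-1}\le\frac14\psi_{j-1}$ on $\Omega$.
The first constraint now follows from Proposition \ref{prop:core} a).

If $x\in\partial\Omega$, then $x\notin\interior(X+\frac\eps4\Delta)$.
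Proposition \ref{prop:core} b), Lemma \ref{lem:alpha} c) and \eqref{def:p}
give
\[\psi_d(x)\ge16\Lambda^{-d-1}m_d(x)\ge16\Lambda^{-d-1}(1+\eps/8)^p\ge16.
\qedhere\]
\end{proof}

\begin{proposition} \label{prop:sound}
Let $(\psi_1,\ldots,\psi_d)\in\Psi^d$ satisfy \eqref{cascade} with $s=1$,
and define
\[Z_-:=\{x:\psi_j(x)\le1-\tfrac{\delta_j}2\ \forall\,j\ge1\},\quad
Z_+:=\{x:\psi_j(x)\le1\ \forall\,j\ge1\}.\]
Then every set $Z$ with $Z_-\subset Z\subset Z_+$ is invariant and satisfies
$X^0\subset Z\subset\Omega$.
\end{proposition}

\begin{proof}
The third constraint gives $X^0\subset Z_-$.
Thus the convex set $Z_+$ meets $\Omega$.
By the second constraint, it does not meet $\partial\Omega$, so
$Z_+\subset\Omega$.
Now the first constraint gives $CZ_++V\subset Z_-$, and hence
$CZ+V\subset Z$.
\end{proof}

By Carath\'eodory's theorem, every $\psi_j\in\Psi$ can be written as
\begin{equation} \label{cara}
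\psi_j=\sum_{i=0}^Mw_{ji}\alpha_{ji}^p,\quad\alpha_{ji}\in\mc A,\quad
w_{ji}\ge0,\quad\sum_{i=0}^Mw_{ji}=1.
\end{equation}
We arrive at the main result.

\begin{theorem} \label{thm:poly}
Let $X$ be a nonempty compact convex invariant set of system \eqref{sys},
for example $X=X^*$, and let $\eps\in(0,\frac12]$.
There exist convex polynomials $\psi_1,\ldots,\psi_d$ of degree at most
$p=O(d^2\eps^{-1}\log(d/\eps))$ such that
\[Z=\{x\in\R^d:\psi_1(x)\le1,\ldots,\psi_d(x)\le1\}\]
is an invariant $\eps$-approximation of $X$.
Moreover, $Z$ is the projection of a set defined by $(d/\eps)^{O(d)}$ convex
quadratic inequalities.
\end{theorem}

\begin{proof}
We apply Propositions \ref{prop:feasible} and \ref{prop:sound} with $X^0=X$,
$\Omega=X+\eps\Delta$ and $Z=Z_+$.
With \eqref{cara} and $q=\log_2p$, the inequality $\psi_j(x)\le1$ holds if
and only if there are numbers $t_{i,k}$ with
\[t_{i,1}\ge\alpha_{ji}(x)^2,\quad t_{i,k+1}\ge t_{i,k}^2\quad(1\le k<q),
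\quad\textstyle\sum_{i=0}^Mw_{ji}t_{i,q}\le1.\]
In total, these are $d((M+1)q+1)$ inequalities.
\end{proof}

Since the degree does not depend on the system, we can let a sampling period
tend to zero.

\begin{corollary}
Let $A\in\R^{d\times d}$ be a Hurwitz matrix, let $W\subset\R^d$ be nonempty,
compact and convex, and let $X$ be a compact convex set with nonempty
interior that is forward invariant under $\dot x\in Ax+W$.
Then $X$ has a forward invariant $\eps$-approximation defined by $d$ convex
polynomial inequalities of degree at most $p$.
\end{corollary}

\begin{proof}
Let $h=2^{-n}$, let $C=e^{hA}$, and let $V$ be the set reachable from the
origin at time $h$.
Then $X$ is invariant for system \eqref{sys}, and Theorem \ref{thm:poly}
yields a set $Z_n$.
The limit $Z$ from Lemma \ref{lem:limit} is an $\eps$-approximation of $X$.
If $x(0)\in Z_n$ for all large $n$, then the same holds for $x(t)$ for every
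input and every dyadic $t\ge0$, so $x(t)\in Z$.
By continuity in $t$ and $x(0)$, the closed set $Z$ is forward invariant.
\end{proof}

\section{Approximation by polytopes}

The gap between $Z_-$ and $Z_+$ may be very thin, but Lemma \ref{lem:fold}
resolves it at logarithmic cost.

\begin{theorem} \label{thm:lp}
Let $X$ be a nonempty compact convex invariant set of system \eqref{sys},
and let $\eps\in(0,\frac12]$.
There exists an invariant polytope that is an $\eps$-approximation of $X$
and has a lifted description of size at most
\[(d/\eps)^{O(d)}\log\frac2{1-\rho}.\]
\end{theorem}

\begin{proof}
Let $X^0=X$ and $\Omega=X+\eps\Delta$, and take a solution of
\eqref{cascade} with $s=1$ in the form \eqref{cara}.
Since $\delta_j\ge(1-\rho)/(8p)$, there is an integer
$n=O(p+\log\frac1{1-\rho})$ with $q4^{p-n}\le\delta_j/2$ for all $j$.
With the polyhedron $H$ from Lemma \ref{lem:fold}, let $Z$ be the set of all
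$x$ for which there are numbers $t_{ji}$ with
\[(\tfrac14\alpha_{ji}(x),t_{ji})\in H\quad\forall\,i,j,\qquad
4^p\sum_{i=0}^Mw_{ji}t_{ji}\le1\quad\forall\,j.\]
This lifted description has size $O(dMqn)$, which is within the stated bound.
As $4^pt_{ji}\ge\alpha_{ji}(x)^p$, we have $Z\subset Z_+$.

If $x\in Z_-$, then $x\in\Omega$, so $0\le\frac14\alpha_{ji}(x)\le\frac12$.
The choice $t_{ji}:=(\frac14\alpha_{ji}(x))^p+q4^{-n}$ satisfies the first
group of constraints, and
\[4^p\sum_{i=0}^Mw_{ji}t_{ji}=\psi_j(x)+q4^{p-n}\le1.\]
Hence $Z_-\subset Z$.
By Proposition \ref{prop:sound}, the polyhedron $Z$ is invariant and
satisfies $X^0\subset Z\subset\Omega$.
\end{proof}

\section{Lower bounds}

The number of polynomials in Theorem \ref{thm:poly} cannot be reduced, even
if we allow any bounded degree and any bounded error.
The reason is that each time scale needs its own inequality.

\begin{theorem} \label{thm:fewer}
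For all $d\ge2$, $m\in\N$ and $R\ge1$, there exists a system \eqref{sys} with
diagonal $C$ and $X^*=[-1,1]^d$ such that no nonempty invariant subset of
$[-R,R]^d$ is defined by $d-1$ convex polynomial inequalities
$g_i(x)\le0$ of degree at most $m$.
\end{theorem}

\begin{proof}
Let $B:=[-1,1]^d$.
For $n\ge2$, consider the system given by
\[C_n:=\diag(1-n^{-d},\ldots,1-n^{-2},1-n^{-1}),\quad V_n:=(I-C_n)B.\]
Its infinite time reachable set is $B$.
Assume that each of these systems has a nonempty invariant set
$Z_n\subset[-R,R]^d$ of the stated type.
Then $B\subset Z_n$, and Lemma \ref{lem:limit} with $X=B$ yields polynomials
$g_1,\ldots,g_{d-1}$ and a set $Z$ with $B\subset Z\subset[-R,R]^d$.

Fix $j\in\{1,\ldots,d\}$ and $y\in B$.
The constant input $(I-C_n)y$ steers a point $x$ to $y+C_n^k(x-y)$ in $k$
steps.
For $k=\lceil n^{d-j+1/2}\rceil$ and $n\to\infty$, the first $j$ diagonal
entries of $C_n^k$ tend to one, and the others tend to zero.
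By Lemma \ref{lem:limit} and since $Z$ is closed, we obtain
\begin{equation} \label{reset}
(x_1,\ldots,x_j,y_{j+1},\ldots,y_d)\in Z\quad\forall\,x\in Z,\ y\in B.
\end{equation}

Let $e_j$ be the $j$-th unit vector, and let $t\ge1$ be maximal with
$te_j\in Z$.
Then $g_i(te_j)=0$ for some $i$.
Since $g_i(0)<0$, the polynomial $g_i$ depends on $x_j$.
By \eqref{reset}, it is nonpositive on the cube
$te_j+\{0\}^j\times[-1,1]^{d-j}$, and it vanishes at the center.
So it vanishes on this cube by convexity, and hence on its affine hull.
A finite convex function that is constant on a line is constant on every
parallel line, so $g_i$ does not depend on $x_{j+1},\ldots,x_d$.

Thus each of the $d$ variables is the last variable occurring in one of the
$d-1$ polynomials, which is impossible.
\end{proof}

The logarithm in Theorem \ref{thm:lp} cannot be avoided either.
This follows from the bound of Dmitriev and Dynkin \cite{Dmitriev}, whose
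short proof we include, and from the face counting argument
in \cite{Goemans}.

\begin{proposition} \label{prop:polygon}
For all $d\ge2$ and $\rho\in(0,1)$, there exists a system \eqref{sys} with
spectral radius $\rho$ and $V=[-1,1]^d$ such that every nonempty invariant
polytope has at least $2(1-\rho)^{-1/2}$ facets, and each of its lifted
descriptions has size at least $\frac12\log_2\frac2{1-\rho}$.
\end{proposition}

\begin{proof}
Let $\theta:=\arccos\rho$.
Let $C$ act on the first two coordinates as $\rho$ times the rotation by
$\theta$, and as zero on the others.
A nonempty invariant polytope $Z$ contains $V$.
So its section $P$ with the first coordinate plane is a polygon with the
origin in its interior, and $CP\subset P$.

Let $z_1,\ldots,z_N$ be the vertices of $P$ in counterclockwise order, and
let $z_{N+1}:=z_1$.
Let $\phi_i\in(0,\pi)$ be the angle from $z_i$ to $z_{i+1}$, and let
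$\beta_i\in(-\frac\pi2,\frac\pi2)$ be the angle from $z_i$ to the outer
normal of the edge $[z_i,z_{i+1}]$.
From $Cz_i\in P$, we get $\cos\theta\cos(\beta_i-\theta)\le\cos\beta_i$,
which means $\tan\beta_i\le\tan\theta$.
Hence
\[\frac{\|z_i\|}{\|z_{i+1}\|}=\frac{\cos(\phi_i-\beta_i)}{\cos\beta_i}
=\cos\phi_i+\sin\phi_i\tan\beta_i\le\frac{\cos(\phi_i-\theta)}{\cos\theta}.\]
We multiply these inequalities and use the concavity of $\log\cos$ on
$(-\frac\pi2,\frac\pi2)$ to find $\cos\theta\le\cos(2\pi/N-\theta)$.
Since $1-\rho\ge4\theta^2/\pi^2$, it follows that
\[N\ge\pi/\theta\ge2(1-\rho)^{-1/2}.\]
The polytope $Z$ has at least $N$ facets.
A lifted description of $Z$ of size $r$ represents $P$ as the projection of
a polyhedron with at most $2^r$ faces.
The preimages of the vertices of $P$ are distinct faces, so $2^r\ge N$.
\end{proof}

\begin{remark}
For $\tan\theta=2^{-n}$, the matrix $C$ in this proof has rational entries
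with $O(n)$ bits, and $N\ge2^n$.
Already for $d=2$, every method that lists the facets or vertices of an
invariant polytope therefore needs exponential time.
The same is true for methods that list Minkowski summands which are segments
or linear images of $V$, because each summand contributes at most four edges.
\end{remark}

\section{Computation in polynomial time} \label{sec:alg}

In this section, the dimension $d$ is fixed, and $X=X^*$.
The input consists of a rational matrix $C$ with $\rho<1$, a list of rational
points with convex hull $V$, and a rational number $\eps\in(0,\frac12]$.
We denote its bit length by $L$, and \emph{polynomial} means polynomial in
$L$ and $1/\eps$.

For a listed point $v^0\in V$, the point $x^0:=(I-C)^{-1}v^0$ lies in $X^*$.
By the Cayley--Hamilton theorem, the affine hull of $X^*$ is $x^0$ plus the
span of $X_d-X_d$.
So the reduction to Assumption \ref{ass:int} takes polynomial time, and
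afterwards $X_d$ has nonempty interior.

We first compute a set $\Omega$.
It need not be invariant, so we can use repeated doubling together with the
thinning of point sets from \cite{Agarwal}.

\begin{lemma} \label{lem:omega}
A rational polytope $\Omega$ with \eqref{omega} and even integers $\tau_j$
with \eqref{def:tau} can be computed in polynomial time.
\end{lemma}

\begin{proof}
The solution of $P-C^TPC=I$ is rational and has polynomial bit length, and
we have $\|C^k\|^2\le\|P\|(1-1/\|P\|)^k$.
Let $w_n:=\sigma_{X_n-X_n}$.
As $X_d$ is a rational polytope with nonempty interior, we can compute an
integer $\Gamma$ of polynomial bit length such that
\[\|C^k\|\le\Gamma e^{-k/\Gamma},\quad\|X_n\|\le\Gamma,\quad
\|c\|/\Gamma\le w_n(c)\le\|c\|_X\]
for all $k\ge0$, $n\ge d$ and $c\in\R^d$.
In particular, $1-\rho_j\ge1/(2\Gamma)$, so the $\tau_j$ are obtained by
approximating the eigenvalues of $C$ to polynomially many bits.

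Since $X^*=X_n+C^nX^*$, we have
$|\sigma_{X^*}(c)-\sigma_{X_n}(c)|\le\Gamma^3e^{-n/\Gamma}\|c\|_X$.
We choose a positive integer $J=O(\log(\Gamma/\eps))$ such that
$\Gamma^3e^{-n/\Gamma}\le\eps/16$ for $n=2^Jd$, and we set $\eta:=\eps/(64J)$.
We construct finite sets $Y_0,\ldots,Y_J$ with
\begin{equation} \label{doubling}
|\sigma_{Y_i}-\sigma_{X_n}|\le4i\eta\,w_n,\quad n=2^id.
\end{equation}
The set $Y_0$ consists of the vertices of $X_d$.

Given $Y_i$, we compute a rational matrix $\tilde C$ with
$\|\tilde C-C^n\|\,\|Y_i\|\le\eta/\Gamma$ by repeated squaring with rounding.
Each squaring amplifies an error below one by a factor of at most
$2\Gamma+1$, so polynomially many bits suffice.
Because $X_{2n}=X_n+C^nX_n$ and $w_{2n}(c)=w_n(c)+w_n(S^nc)$, the set
$Y':=Y_i+\tilde CY_i$ satisfies
\[|\sigma_{Y'}-\sigma_{X_{2n}}|\le(4i+1)\eta\,w_{2n},\quad
\text{and hence}\quad\tfrac12w_{2n}\le\sigma_{Y'-Y'}\le2w_{2n}.\]
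Let $y_0,\ldots,y_d\in Y'$ span a simplex of maximal volume.
By Cramer's rule, every point of $Y'$ has the form
$y_0+\sum_kt_k(y_k-y_0)$ with $t\in[-1,1]^d$.
We divide this cube into cells of side at most $\eta/d$ and keep one point
of $Y'$ from every occupied cell.
This changes the support function by at most
$\eta\sigma_{Y'-Y'}\le2\eta w_{2n}$.
Rounding the remaining points to a fixed dyadic grid with error at most
$\eta/\Gamma$ gives a set $Y_{i+1}$ with \eqref{doubling}.
It has at most $(2d/\eta+1)^d$ points of polynomial bit length.

The polytope $Y:=\conv(Y_J)$ satisfies
$|\sigma_Y-\sigma_{X^*}|\le\frac\eps8\sigma_\Delta$.
For $\Omega:=Y+\frac\eps2(Y-Y)$, we conclude that
\[\big(\tfrac\eps2(1-\tfrac\eps4)-\tfrac\eps8\big)\sigma_\Delta
\le\sigma_\Omega-\sigma_{X^*}
\le\big(\tfrac\eps2(1+\tfrac\eps4)+\tfrac\eps8\big)\sigma_\Delta,\]
which implies \eqref{omega}.
\end{proof}

The polynomials in Proposition \ref{prop:feasible} involve exact values of
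$\sigma_{X^*}$ and sums that may have exponentially many terms.
We never evaluate them.
Instead, we solve the semi-infinite linear program \eqref{cascade} with the
help of three standard results.
\begin{itemize}
\item[i)] For a fixed number of variables, solvability of a system of
rational polynomial inequalities is decidable in time polynomial in their
number, degree and bit length, see Theorem 1.1 in \cite{Renegar}.
By bisection on the value and on the coordinates, a rational point that
maximizes a polynomial over a rational polytope up to an error $2^{-b}$ can
be found in time polynomial in these data and $b$.
\item[ii)] A convex function on $\R^N$ with a known Lipschitz bound, given by
an oracle for approximate values, can be minimized over a rational cube up to
an error $2^{-b}$ in oracle-polynomial time, see Theorem 4.3.13 in \cite{GLS}.
\item[iii)] Suppose that an oracle answers every query point with a closed
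half-space not containing it.
Given a rational cube in $\R^N$ and $\gamma>0$, the central-cut ellipsoid
method makes queries until the intersection of the cube with the returned
half-spaces has volume less than $\gamma$.
The number and bit length of the queries are polynomial in $N$ and the bit
lengths of the cube and of $\gamma$, see Theorem 3.2.1 in \cite{GLS}.
\end{itemize}

\begin{theorem} \label{thm:alg}
Let $d$ be fixed.
There is a deterministic algorithm which, given a rational matrix $C$ with
spectral radius $\rho<1$, rational points with convex hull $V$ and a rational
$\eps\in(0,\frac12]$, computes invariant $\eps$-approximations of $X^*$ as in
Theorems \ref{thm:poly} and \ref{thm:lp}, with rational coefficients, in time
polynomial in the input length and $1/\eps$.
\end{theorem}

\begin{proof}
We take $\Omega$ and $\tau_j$ from Lemma \ref{lem:omega} and set
$X^0:=\{x^0\}$.
Then $\mc A$ is a rational polytope in a space of dimension $d+1$.
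We identify $d$-tuples of polynomials of degree at most $p$ with their
coefficient vectors $z\in\R^N$, where $N:=dM$ is polynomial.
Let $G(z)$ be the smallest $s\in\R$ for which $z$ satisfies the inequalities
\eqref{cascade}, with $v$ restricted to the listed points.
For $z\in\Psi^d$, this restriction makes no difference by convexity.

The function $G$ is a maximum of affine functions, and hence convex.
By i), it can be evaluated to $b$ bits in time polynomial in $L$, $1/\eps$,
$b$ and the bit length of $z$.
As $p$ is polynomial and the data $C$, $V$, $\Omega$, $\mc A$ and $\tau_j$
have polynomial bit length, we can compute an integer $R$ of polynomial bit
length with
\[\Psi^d\subset\mc Q:=[-R,R]^N\quad\text{and}\quad
|G(z)-G(z')|\le R\|z-z'\|_1\quad\forall\,z,z'\in\R^N.\]
By Proposition \ref{prop:feasible}, there exists $z^*\in\Psi^d$ with
$G(z^*)\le0$.

Given a rational $\lambda\in\mc Q$, we use i) and ii) to compute a rational
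tuple $a=(\alpha_1^p,\ldots,\alpha_d^p)$ with $\alpha_j\in\mc A$, a rational
point $z\in\mc Q$ and a rational number $s$ such that
\[\lambda^Ta\le\lambda^Tz^*+\tfrac18,\quad
G(z)-\lambda^Tz\le G(z^*)-\lambda^Tz^*+\tfrac18,\quad
0\le s-G(z)\le\tfrac18.\]
Approximate minimizers have the first two properties, so we need not
know $z^*$.
The affine function $h(\mu):=s+\mu^T(a-z)$ satisfies $h(\lambda)\le\frac12$,
and it is $2RN$-Lipschitz w.r.t.\ $\|\cdot\|_\infty$.

We run iii) on the cube $\mc Q$ with $\gamma:=(8RN)^{-N}$.
A query outside $\mc Q$ is answered with a facet inequality of $\mc Q$.
A query $\lambda\in\mc Q$ is answered with $\{\mu:h(\mu)\ge\frac34\}$, and we
stop at once if this set is empty.
We obtain polynomially many functions $h_k(\mu)=s_k+\mu^T(a_k-z_k)$, and they
satisfy
\[\max_{\mu\in\mc Q}\min_kh_k(\mu)\le1.\]
Otherwise, all $h_k$ would be at least $\frac34$ on a cube of side $1/(8RN)$
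in $\mc Q$, contrary to the volume bound.
By linear programming duality, we can compute rational weights
$\theta_k\ge0$ with $\sum_k\theta_k=1$ and
\[\sum_k\theta_ks_k+R\Big\|\sum_k\theta_k(a_k-z_k)\Big\|_1\le1.\]
Hence the tuple $\psi:=\sum_k\theta_ka_k\in\Psi^d$ satisfies
\[G(\psi)\le G\Big(\sum_k\theta_kz_k\Big)
+R\Big\|\sum_k\theta_k(a_k-z_k)\Big\|_1\le1,\]
so it solves \eqref{cascade} with $s=1$.

Gaussian elimination reduces each component of $\psi$ to the form
\eqref{cara}.
We output the set $Z_+$ and the polytope $Z$ constructed from $\psi$ as in
the proof of Theorem \ref{thm:lp}.
By Proposition \ref{prop:sound}, both are nonempty compact invariant subsets
of $\Omega$.
They therefore contain $X^*$, and they are $\eps$-approximations of $X^*$.
\end{proof}

\begin{remark}
a) Our optimality statements concern the number of convex polynomials and
the dependence of the lifted size on $\rho$.
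We do not claim that the dependence on $d$ and $\eps$ is optimal.

b) Theorem \ref{thm:alg} is a complexity result.
The exponent of the running time grows with $d$, and we do not know whether
an invariant $\eps$-approximation of $X^*$ can be computed in polynomial
time when $d$ is part of the input.
\end{remark}

\end{document}
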